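\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calg}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Central Limit Theorem\\ for the Stable Transport Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When treated and control covariates overlap poorly, the Stable Transport Estimator (STE) of Xu, Wang and Nguyen estimates causal effects by composing a fitted outcome regression with a fitted transport map. Its central limit theorem was originally derived from a general asymptotic expansion, a separate expansion for the map, and four auxiliary lemmas. We give a direct proof from one Taylor expansion and one conditional first-moment bound. The simplification comes from expanding the \emph{fitted} regression before any averaging, which leaves a remainder that needs only an $L_1$ bound. The influence function and the variance are those of the original theorem, and two of its smoothness hypotheses are not needed. The same Taylor inequality gives the limit theorem for the extrapolation-controlled estimator. There it removes a product-rate condition and allows the interpolation weight to depend on the data.
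\end{abstract}

\noindent\emph{Keywords:} Cross-Fitting, Limited Overlap, Transport Map, Asymptotic Normality

\section{Introduction}
\label{sec:intro}

To estimate the effect of a treatment on those who received it, one must average the control outcome regression over the covariates of the treated. Inverse propensity weighting does this with a density ratio, which can be very large when the two groups differ. \citet{xwn2026}, cited below as XWN, do it with a map $T$ that carries the control covariate law to the treated one. Their Stable Transport Estimator (STE) fits a regression $\hat h_0$ and a map $\hat T$, and averages $\hat h_0\circ\hat T$ over held-out controls. Their main result, XWN Theorem~4.3, shows that the STE is asymptotically normal and identifies the part of its variance due to $\hat T$. This paper gives a simpler proof of that theorem.

\textbf{Why the original proof has several stages.}
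XWN average first and linearize afterwards. They show that $\hat h_0\circ\hat T$ converges in $L_2$, and use this to replace its sample mean by its population mean plus an influence term. The population error is then divided into a map term and a regression term. The map term is handled by expanding $h_0$. The regression term is an integral against the random law of $\hat T(X)$, so it has to be divided again and handled by a second expansion, this time of $\hat h_0-h_0$.

\textbf{Expanding the fitted regression.}
We expand $\hat h_0$ itself, at the point $T(x)$, before taking any average:
\begin{equation}
\hat h_0(\hat T(x))
= h_0(T(x))+\nabla h_0(T(x))^\top\bar\phi(x)+v(x),
\label{eq:idea}
\end{equation}
where $\bar\phi$ is the linear part of $\hat T-T$. Every regression error in $v$ is now evaluated at $T(X)$, which has exactly the law under which the hypotheses are stated. Hence $\|v\|_{L_1}=o_p(n^{-1/2})$, and Markov's inequality removes $v$ from the held-out average. The first term in \eqref{eq:idea} gives the oracle estimator, and the second gives the contribution of the map.

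\textbf{Contributions.}
\emph{(i)~A direct proof:} We prove the central limit theorem with a single elementary lemma. The complete argument is Appendices~\ref{app:lemma} and~\ref{app:clt}. It uses no result of XWN, and no limit theory beyond the law of large numbers, the i.i.d.\ central limit theorem and Slutsky's theorem.
\emph{(ii)~Fewer hypotheses:} On convex domains, where the original proof operates, neither $\hat h_0$ nor $\nabla h_0$ has to be Lipschitz.
\emph{(iii)~Companion results:} The classification of asymptotic regimes (XWN Theorem~4.1) follows at once from the same lemma. The limit theorem for the interpolated estimator (XWN Corollary~5.2) follows, in a stronger form, from the same Taylor inequality.

\subsection{Related Work}

\textbf{Transport-based causal estimation.}
The estimators, conditions and limit laws studied here are due to XWN, and theirs is the only earlier proof we know. We keep their identity for averaging over folds. Our Cauchy--Schwarz bound on the product of the gradient error and the map error also appears in their Lemma~D.4. \citet{burman2026} prove a limit theorem for a different estimator, which uses transport to construct weights.

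\textbf{Two-step estimation.}
Linearizing an estimating function pointwise, and then studying only its linear part, is the strategy of \citet{newey1994} and \citet[Section~8]{neweymcfadden1994}. We borrow this order of argument. Regressions evaluated at estimated points also arise with generated regressors \citep{hahnridder2013,escanciano2023}.

\textbf{Sample splitting.}
Conditioning on the training data is a standard device \citep{schick1986}. The conditional variance bound we use appears in \citet{kennedy2020}, and the passage from conditional to unconditional convergence in \citet[Lemma~6.1]{chernozhukov2018}. We include both short arguments. \citet{fava2026} treats nonregular cross-fitting problems, in which the influence function need not converge.

\textbf{This paper.}
The tools above are classical. What we add is the decomposition \eqref{eq:idea} for the STE, which makes the intermediate results of the original proof unnecessary.

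\subsection{Organization}

Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:theory} states the limit theorems and compares the two proofs. Section~\ref{sec:interp} treats the interpolated estimator, and Section~\ref{sec:discussion} discusses scope. Proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:domain} covers nonconvex covariate domains.

\section{The Stable Transport Estimator}
\label{sec:setup}

\subsection{Identification}

The observations $p_i=(A_i,X_i,Y_i)$, $1\le i\le n$, are i.i.d., with treatment $A\in\{0,1\}$, covariates $X\in\calx\subseteq\R^d$, outcome $Y\in\R$, and $r:=\Pr(A=1)\in(0,1)$. Let $P_X^a$ be the law of $X$ given $A=a$, and put
$$
\mu:=\E[Y\mid A=1],\qquad h_0(x):=\E[Y\mid X=x,A=0].
$$
We write $Qf$ for $\int f\,dQ$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the norm of $L_q(P_X^0)$.

As in XWN, we assume SUTVA, unconfoundedness and overlap throughout. Their only role is to give $\E[Y(0)\mid X,A=1]=h_0(X)$ on the treated population. The average treatment effect on the treated is therefore
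\begin{equation}
\tau_{ATT}=\mu-P_X^1h_0=\mu-P_X^0(h_0\circ T).
\label{eq:att}
\end{equation}
The second equality holds for every \emph{exact} map $T:\calx\to\calx$, meaning one with $T_\sharp P_X^0=P_X^1$. The optimal transport map is one such choice.

\subsection{Cross-Fitting}

Fix $K\ge2$ and divide the sample, independently of the data, into folds $\Omega^{(1)},\dots,\Omega^{(K)}$ of size $n/K$. The complement $\Omega^{(-k)}$ of fold $k$ is used to fit $\hat h_0^{(-k)}:\calx\to\R$ and $\hat T^{(-k)}:\calx\to\calx$. Fitted functions are jointly measurable in the data and the argument.

Let $P_n$, $P_n^{(k)}$ and $P_n^{(-k)}$ denote averages over the full sample, over $\Omega^{(k)}$ and over $\Omega^{(-k)}$. An observation lies in one fold and in $K-1$ complements, so
\begin{equation}
\frac1K\sum_{k=1}^K P_n^{(k)}=P_n=\frac1K\sum_{k=1}^K P_n^{(-k)}.
\label{eq:folds}
\end{equation}
Let $P_n^{a,(k)}$ be the average over the units of fold $k$ with $A=a$, set to zero if there are none. With $g_k:=\hat h_0^{(-k)}\circ\hat T^{(-k)}$, the STE is
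\begin{equation}
\hat\tau_{ATT}:=\frac1K\sum_{k=1}^K\hat\tau^{(k)},
\qquad
\hat\tau^{(k)}:=P_n^{1,(k)}Y-P_n^{0,(k)}g_k .
\label{eq:ste}
\end{equation}

\section{Limit Theorems for the STE}
\label{sec:theory}

For $g\in L_2(P_X^0)$ and $p=(a,x,y)$, define
$$
\psi_g(p):=\frac ar\,(y-\mu)-\frac{1-a}{1-r}\,\bigl(g(x)-P_X^0g\bigr).
$$
The two terms are centered and their product is zero, so their variances add. If $T$ is exact, the law of $h_0\circ T$ under $P_X^0$ is that of $h_0$ under $P_X^1$. Hence
\begin{equation}
\Var(\psi_{h_0\circ T})
=\frac{\Var(Y\mid A=1)}{r}+\frac{\Var\{h_0(X)\mid A=1\}}{1-r}
=:V_{\mathrm{or}},
\label{eq:oracle}
\end{equation}
whichever exact map is used.

\subsection{Asymptotic Regimes}

We begin with the general expansion of XWN, expressed through the mean imputation error $\overline B_n:=K^{-1}\sum_kP_X^0g_k-P_X^1h_0$. Our proof of the central limit theorem does not depend on it.

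\begin{theorem}[Asymptotic regimes; XWN Theorem~4.1]
\label{thm:regimes}
Suppose $\E[Y^2\mid A=1]<\infty$ and $\max_k\|g_k-g_\star\|_2=o_p(1)$ for a deterministic $g_\star\in L_2(P_X^0)$. Then
\begin{equation}
\hat\tau_{ATT}-\tau_{ATT}=P_n\psi_{g_\star}-\overline B_n+o_p(n^{-1/2}).
\label{eq:master}
\end{equation}
With $V_\star:=\Var(\psi_{g_\star})$, the following cases result.
\begin{enumerate}
\item[(R1)] If $\sqrt n\,\overline B_n\to_p0$, then $\sqrt n(\hat\tau_{ATT}-\tau_{ATT})\Rightarrow N(0,V_\star)$. Here $V_\star=V_{\mathrm{or}}$ when $g_\star=h_0\circ T$ with $T$ exact.
\item[(R2)] If $\sqrt n\,\overline B_n\to_pb\in\R$, the limit is $N(-b,V_\star)$.
\item[(R3)] If $\overline B_n=P_n\psi_B+o_p(n^{-1/2})$ with $\psi_B$ centered and square integrable, the influence function is $\psi_{g_\star}-\psi_B$ and the limit is $N(0,\Var(\psi_{g_\star}-\psi_B))$.
\item[(R4)] If $n^\alpha\overline B_n\to_pb\ne0$ with $0<\alpha<1/2$, then $n^\alpha(\hat\tau_{ATT}-\tau_{ATT})\to_p-b$. Consistency fails unless $\overline B_n\to_p0$, and any probability limit of $\hat\tau_{ATT}$ equals $\tau_{ATT}-\operatorname{plim}\overline B_n$.
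\end{enumerate}
\end{theorem}

\subsection{Conditions and Asymptotic Normality}

The following conditions are imposed for every fold $k$. The labels are those of XWN.
\begin{enumerate}
\item[(A1)] \emph{Linear expansion of the map.} For a deterministic map $T$ and a measurable kernel $\phi_T$ with values in $\R^d$,
$$
\hat T^{(-k)}-T=\bar\phi_k+\rho_k,
\qquad
\bar\phi_k(x):=\frac1{|\Omega^{(-k)}|}\sum_{j\in\Omega^{(-k)}}\phi_T(x;X_j,A_j).
$$
Here $\|\rho_k\|_2=o_p(n^{-1/2})$, $\E\,\phi_T(x;X,A)=0$ for $P_X^0$-almost every $x$, and
$$
\sigma^2:=\int\E|\phi_T(x;X,A)|^2\,dP_X^0(x)<\infty .
$$
\item[(A2)] \emph{Exactness.} $T_\sharp P_X^0=P_X^1$.
\item[(A3)] \emph{Regression error.} $\|\hat h_0^{(-k)}-h_0\|_{L_2(P_X^1)}=o_p(n^{-1/2})$.
\item[(A4$'$)] \emph{Smoothness.} The function $h_0$ is differentiable with $|\nabla h_0|\le L_h$. Almost surely $\hat h_0^{(-k)}$ has an $M^{(-k)}$-Lipschitz gradient, where $M^{(-k)}=O_p(1)$. Moreover $\|\nabla\hat h_0^{(-k)}-\nabla h_0\|_{L_2(P_X^1)}=o_p(1)$.
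\item[(A5)] \emph{Moments.} $\E[Y^2\mid A=1]<\infty$ and $P_X^1h_0^2<\infty$.
\end{enumerate}
Condition (A4) of XWN consists of (A4$'$) and two further requirements: $\nabla h_0$ is Lipschitz, and $\hat h_0^{(-k)}$ is $L^{(-k)}$-Lipschitz with $L^{(-k)}=O_p(1)$.

\textbf{The covariate domain.}
The original proof expands the regressions along line segments, and so tacitly takes their domain $\calx$ to be convex. We adopt the same convention, which places no restriction on the shape of the supports of $P_X^0$ and $P_X^1$. Appendix~\ref{app:domain} shows that convexity can be dropped under (A4). Integrating the gradient along a segment gives, for $y,z\in\calx$,
\begin{equation}
\bigl|\hat h_0^{(-k)}(z)-\hat h_0^{(-k)}(y)-\nabla\hat h_0^{(-k)}(y)^\top(z-y)\bigr|
\le\tfrac12M^{(-k)}|z-y|^2 .
\label{eq:taylor}
\end{equation}

\begin{theorem}[Central limit theorem; XWN Theorem~4.3]
\label{thm:clt}
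Assume (A1), (A2), (A3), (A4$'$) and (A5), and define
$$
\psi_T(x,a):=\int\nabla h_0(T(x'))^\top\phi_T(x';x,a)\,dP_X^0(x').
$$
Then
\begin{equation}
\sqrt n\,(\hat\tau_{ATT}-\tau_{ATT})
=\sqrt n\,P_n(\psi_{h_0\circ T}-\psi_T)+o_p(1)
\;\Rightarrow\;N(0,V),
\label{eq:clt}
\end{equation}
where
$$
V=\frac{\Var(Y\mid A=1)}{r}+\frac{\Var\{h_0(X)\mid A=1\}}{1-r}
+\Var(\psi_T)-2\Cov(\psi_{h_0\circ T},\psi_T).
$$
\end{theorem}

The function $\psi_{h_0\circ T}$ is written $\psi_{Y,h_0,T}$ in XWN. Since (A4) implies (A4$'$), Theorem~\ref{thm:clt} contains their theorem, including its influence function.

\subsection{Discussion: What the Proof Avoids}

Table~\ref{tab:compare} lists the six intermediate results behind the original proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.49\textwidth}p{0.45\textwidth}@{}}
\toprule
Result in XWN & In the proof of Theorem~\ref{thm:clt}\\
\midrule
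Lemma D.1: ratio expansion for fitted functions & Slutsky's theorem for fixed functions suffices\\
Lemma D.2: averaging over folds & Kept, as identity \eqref{eq:folds}\\
Lemma D.3: $L_2$ convergence of $g_k$ & Not needed\\
Theorem 4.1: expansion in $\overline B_n$ & Replaced by a first-moment bound, \eqref{eq:first}\\
Corollary 4.2 and Lemma D.4: expansions of $h_0$ and of $\hat h_0-h_0$ & Replaced by one use of \eqref{eq:taylor}\\
\bottomrule
\end{tabular}
\caption{The ingredients of the original proof and their counterparts here.}
\label{tab:compare}
\end{table}

The $L_2$ step is not implicit in our argument. It can be false under the hypotheses of Theorem~\ref{thm:clt}.

\begin{example}[A fitted composition outside $L_2$]
Let $P_X^0=P_X^1=N(0,1)$ and $T(x)=h_0(x)=x$. Choose $w\in L_2(P_X^0)\setminus L_4(P_X^0)$, and set
$$
\hat h_0^{(-k)}(x)=x+x^2/n,\qquad \hat T^{(-k)}(x)=x+w(x)\,P_n^{(-k)}X .
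$$
Conditions (A1)--(A3) and (A4$'$) hold, with $\phi_T(x;X,A)=w(x)X$ and $M^{(-k)}=2/n$. Theorem~\ref{thm:clt} therefore applies whenever $Y$ has a second moment. Almost surely, however, $\hat T^{(-k)}$ lies in $L_2(P_X^0)$ but not in $L_4(P_X^0)$, so $\|g_k\|_2=\infty$. The hypothesis of Theorem~\ref{thm:regimes} fails for every $g_\star$.
\end{example}

\section{The Extrapolation-Controlled Estimator}
\label{sec:interp}

To limit extrapolation, XWN also move the controls only part of the way. For $\eta\in[0,1]$, let $\hat\tau^\eta_{ATT}$ be the estimator \eqref{eq:ste} with $\hat T^{(-k)}$ replaced by $\eta\,\mathrm{Id}+(1-\eta)\hat T^{(-k)}$. Their bias coefficient and its estimate are
\begin{align*}
c_1&:=P_X^0\bigl[\nabla h_0(T(X))^\top(X-T(X))\bigr],\\
\hat c_1&:=\frac1K\sum_{k=1}^KP_n^{0,(k)}
\bigl[\nabla\hat h_0^{(-k)}(\hat T^{(-k)}(X))^\top(X-\hat T^{(-k)}(X))\bigr].
\end{align*}
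Observe that $-\hat c_1$ is the derivative of $\eta\mapsto\hat\tau^\eta_{ATT}$ at zero. Inequality \eqref{eq:taylor} therefore compares the interpolated estimator directly with the STE, and the asymptotic analysis does not have to be repeated.

\begin{corollary}[Interpolation with a data-dependent weight]
\label{cor:interp}
Assume the conditions of Theorem~\ref{thm:clt}, with $\calx$ convex and $\|\mathrm{Id}-T\|_2<\infty$. Then $\hat c_1\to_pc_1$, and there are random variables $C_n=O_p(1)$ such that
\begin{equation}
\bigl|\hat\tau^\eta_{ATT}+\eta\,\hat c_1-\hat\tau_{ATT}\bigr|\le C_n\eta^2
\qquad\text{for all }\eta\in[0,1].
\label{eq:uniform}
\end{equation}
Consequently, for any weight $\hat\eta\in[0,1]$, which may depend on the whole sample:
\begin{enumerate}
\item[(i)] if $\sqrt n\,\hat\eta\to_p\kappa\in[0,\infty)$, then $\sqrt n(\hat\tau^{\hat\eta}_{ATT}-\tau_{ATT})\Rightarrow N(-\kappa c_1,V)$;
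\item[(ii)] if $\hat\eta=o_p(n^{-1/4})$, then $\sqrt n(\hat\tau^{\hat\eta}_{ATT}+\hat\eta\,\hat c_1-\tau_{ATT})\Rightarrow N(0,V)$.
\end{enumerate}
\end{corollary}

This contains all three parts of XWN Corollary~5.2. That result concerns deterministic weights $\eta_n$. Its version of (ii) also assumes $\eta_n\max_k\|\nabla\hat h_0^{(-k)}-\nabla h_0\|_{L_2(P_X^1)}=o_p(n^{-1/2})$. No such condition arises here, because \eqref{eq:uniform} does not involve $h_0$.

\section{Discussion}
\label{sec:discussion}

The limit theory of the STE reduces to a Taylor inequality for the fitted regression and elementary bounds on held-out averages. Transport enters only through the pushforward identity (A2). The substantive restrictions of the original theorem remain. Condition (A1) must still be checked for each map estimator, and (A3) is a strong requirement, which the remark in Appendix~\ref{app:clt} relaxes to asymptotic linearity. Likewise, Corollary~\ref{cor:interp} applies to a selection rule only if the selected weight vanishes at the stated rate. A rule with a fixed discrepancy tolerance need not have this property.

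\appendix

\section{Proof Details}
\label{app:proofs}

\subsection{An Auxiliary Lemma}
\label{app:lemma}

\begin{lemma}[Held-out averages]
\label{lem:heldout}
Let $\E[Y^2\mid A=1]<\infty$ and fix $k$. Suppose $g_k=g+u+v$, where $g\in L_2(P_X^0)$ is deterministic and the functions $u,v$ are determined by $\Omega^{(-k)}$. If $\|u\|_2=o_p(1)$ and $\|v\|_1=o_p(n^{-1/2})$, then
$$
\hat\tau^{(k)}=\mu-P_X^0(g+u)+P_n^{(k)}\psi_g+o_p(n^{-1/2}).
$$
\end{lemma}

\begin{proof}
Since $\hat r:=P_n^{(k)}A\to_pr$, we may work on the event $0<\hat r<1$. There
$$
(P_n^{1,(k)}Y-\mu)-(P_n^{0,(k)}g-P_X^0g)
=\frac{P_n^{(k)}[A(Y-\mu)]}{\hat r}-\frac{P_n^{(k)}[(1-A)(g-P_X^0g)]}{1-\hat r}.
$$
Each numerator averages centered i.i.d.\ variables of finite variance, so it is $O_p(n^{-1/2})$. Replacing $\hat r$ by $r$ shows that the right side is $P_n^{(k)}\psi_g+o_p(n^{-1/2})$.

It remains to show that $D:=P_n^{0,(k)}(u+v)-P_X^0u$ is $o_p(n^{-1/2})$. Let $\calg$ be generated by the data in $\Omega^{(-k)}$ and the treatment indicators in fold $k$. Given $\calg$, the functions $u,v$ are fixed, and the $m=(1-\hat r)n/K$ control covariates in the fold are i.i.d.\ from $P_X^0$. Thus $P_n^{0,(k)}u$ has conditional mean $P_X^0u$ and conditional variance at most $\|u\|_2^2/m$, and
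\begin{equation}
\E\bigl[\sqrt n\,|D|\bigm|\calg\bigr]\le\sqrt{n/m}\,\|u\|_2+\sqrt n\,\|v\|_1=o_p(1).
\label{eq:first}
\end{equation}
Markov's inequality gives $\Pr(\sqrt n|D|>\epsilon\mid\calg)\to_p0$ for every $\epsilon>0$. By bounded convergence, $\Pr(\sqrt n|D|>\epsilon)\to0$.
\end{proof}

\subsection{Proof of the Central Limit Theorem}
\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix $k$, omit it from the fitted quantities, and put $\Delta:=\hat T-T=\bar\phi+\rho$. The summands of $\bar\phi(x)$ are independent and centered, so $\E\|\bar\phi\|_2^2=\sigma^2/|\Omega^{(-k)}|$. Hence $\|\bar\phi\|_2$ and $\|\Delta\|_2$ are $O_p(n^{-1/2})$. The function $u:=\nabla h_0(T)^\top\bar\phi$ satisfies
$$
\|u\|_2\le L_h\|\bar\phi\|_2=o_p(1),
\qquad
P_X^0u=P_n^{(-k)}\psi_T,
$$
the equality being the definition of $\psi_T$ applied to each summand.

By \eqref{eq:taylor}, $g_k=\hat h_0(T)+\nabla\hat h_0(T)^\top\Delta+R$ with $|R|\le\frac12M|\Delta|^2$. Therefore $g_k=h_0\circ T+u+v$, where
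$$
v=(\hat h_0-h_0)(T)+(\nabla\hat h_0-\nabla h_0)(T)^\top\Delta+\nabla h_0(T)^\top\rho+R .
$$
Cauchy--Schwarz and $T_\sharp P_X^0=P_X^1$ give
$$
\|v\|_1\le\|\hat h_0-h_0\|_{L_2(P_X^1)}
+\|\nabla\hat h_0-\nabla h_0\|_{L_2(P_X^1)}\|\Delta\|_2
+L_h\|\rho\|_2+\tfrac12M\|\Delta\|_2^2 .
$$
The four terms are $o_p(n^{-1/2})$ by (A3), (A4$'$), (A1) and (A4$'$), respectively. Also $h_0\circ T\in L_2(P_X^0)$ by (A2) and (A5). Lemma~\ref{lem:heldout} and \eqref{eq:att} now yield
$$
\hat\tau^{(k)}-\tau_{ATT}=P_n^{(k)}\psi_{h_0\circ T}-P_n^{(-k)}\psi_T+o_p(n^{-1/2}).
$$
Averaging over $k$ with \eqref{eq:folds} proves the equality in \eqref{eq:clt}.

Finally, $\E\psi_T^2\le L_h^2\sigma^2$ by Jensen's inequality, and $\E\psi_T=0$ by Fubini's theorem. The i.i.d.\ central limit theorem applies to $\psi_{h_0\circ T}-\psi_T$, whose variance is $V$ by \eqref{eq:oracle}.
\end{proof}

\begin{remark}[Asymptotically linear regressions]
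XWN also allow (A3) to be replaced by an expansion $\hat h_0-h_0=\bar\phi_h+\rho_h$, where $\bar\phi_h(x)=P_n^{(-k)}\phi_h(x;\cdot)$. The scalar kernel $\phi_h(x;p)$ and the remainder satisfy the requirements of (A1), with $P_X^1$ in place of $P_X^0$. To cover this case, move $\bar\phi_h\circ T$ from $v$ to $u$. Its $L_2$ norm is $O_p(n^{-1/2})$, and its mean is $P_n^{(-k)}\psi_h$ with $\psi_h(p):=\int\phi_h(x;p)\,dP_X^1(x)$. The first term in the bound on $\|v\|_1$ becomes $\|\rho_h\|_{L_2(P_X^1)}=o_p(n^{-1/2})$. The same proof then gives the influence function $\psi_{h_0\circ T}-\psi_T-\psi_h$.
\end{remark}

\subsection{Proofs of the Companion Results}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
Apply Lemma~\ref{lem:heldout} with $g=g_\star$, $u=g_k-g_\star$ and $v=0$. Averaging over $k$ and subtracting \eqref{eq:att} gives \eqref{eq:master}. Cases (R1)--(R3) follow from the i.i.d.\ central limit theorem, Slutsky's theorem and \eqref{eq:oracle}. The expansion also shows that $\hat\tau_{ATT}-\tau_{ATT}+\overline B_n=O_p(n^{-1/2})$, which implies each claim in (R4).
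\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
Apply \eqref{eq:taylor} with $y=\hat T^{(-k)}(X_i)$ and $z=y+\eta(X_i-y)$, and average over controls and folds. This gives \eqref{eq:uniform} with
$$
C_n=\frac1{2K}\sum_{k=1}^KM^{(-k)}\,P_n^{0,(k)}|X-\hat T^{(-k)}(X)|^2 .
$$
To control $C_n$ and $\hat c_1$, fix $k$ and omit it as before. We have $\|\hat T-T\|_2=o_p(1)$ and
$$
\|\nabla\hat h_0(\hat T)-\nabla h_0(T)\|_2
\le M\|\hat T-T\|_2+\|\nabla\hat h_0-\nabla h_0\|_{L_2(P_X^1)}=o_p(1).
$$
Let $\hat f$ be either $|\mathrm{Id}-\hat T|^2$ or $\nabla\hat h_0(\hat T)^\top(\mathrm{Id}-\hat T)$, and let $f$ be the same expression without hats. Both factors of $\hat f$ converge in $L_2(P_X^0)$, so $f\in L_1(P_X^0)$ and $\|\hat f-f\|_1=o_p(1)$. The conditional Markov argument following \eqref{eq:first} gives $P_n^{0,(k)}|\hat f-f|=o_p(1)$. By the law of large numbers, $P_n^{0,(k)}\hat f\to_pP_X^0f$. Hence $C_n=O_p(1)$ and $\hat c_1\to_pc_1$.

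If $\hat\eta=o_p(n^{-1/4})$, then $\sqrt n\,C_n\hat\eta^2=o_p(1)$, and (ii) follows from Theorem~\ref{thm:clt}. Under the hypothesis of (i), part (ii) applies and $\sqrt n\,\hat\eta\,\hat c_1\to_p\kappa c_1$. This proves (i).
\end{proof}

\section{Nonconvex Covariate Domains}
\label{app:domain}

The proof of Theorem~\ref{thm:clt} uses convexity only to obtain $\|R\|_1=o_p(n^{-1/2})$, where
$$
R=\hat h_0(\hat T)-\hat h_0(T)-\nabla\hat h_0(T)^\top\Delta .
$$
On a general set $\calx$, a $C^{1,1}$ bound may be understood by restriction from $\R^d$, or in Whitney's sense. In both cases \eqref{eq:taylor} holds up to a constant factor, and the proof is unchanged.

Suppose instead that gradients are classical derivatives in the interior of a nonconvex $\calx$, and that this interior has full $P_X^1$-measure, so that the gradient norm in (A4) is defined. We show that the Lipschitz bound $L^{(-k)}=O_p(1)$ in the original condition (A4) replaces convexity.

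Put $\delta(x):=\operatorname{dist}(T(x),\R^d\setminus\calx)$, which is positive $P_X^0$-almost everywhere by (A2). Where $|\Delta|<\delta$, the segment from $T(x)$ to $\hat T(x)$ lies in the interior of $\calx$, so $|R|\le\frac12M|\Delta|^2$. Elsewhere $|R|\le2L^{(-k)}|\Delta|$. By Cauchy--Schwarz,
$$
\|R\|_1\le\tfrac12M\|\Delta\|_2^2+2L^{(-k)}\|\Delta\|_2\,P_X^0(|\Delta|\ge\delta)^{1/2}.
$$
Moreover,
$$
P_X^0(|\Delta|\ge\delta)\le P_X^0(\delta\le n^{-1/4})+n^{1/2}\|\Delta\|_2^2=o_p(1).
$$
Since $\|\Delta\|_2=O_p(n^{-1/2})$, we obtain $\|R\|_1=o_p(n^{-1/2})$, and the conclusion of Theorem~\ref{thm:clt} follows as before.

\end{document}
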